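\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{standing}{Standing Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{A Short Proof of the Regularity and Convergence Conditions in Constrained Mean Field Control with Quadratic Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits mean field control for populations of agents that share a strictly convex quadratic cost, have individual compact convex constraints, and respond optimally to a broadcast signal. Grammatico, Parise, Colombino and Lygeros gave four conditions on the cost matrices under which the aggregate response is, respectively, contractive, nonexpansive, firmly nonexpansive or strictly pseudocontractive, and they deduced the convergence of suitable fixed point iterations. We give a short proof of these results with the same hypotheses and in the same norms. The four conditions are instances of one block matrix inequality, whose sufficiency follows from first-order optimality by expanding a quadratic form. One classical descent estimate, proved here, then covers all the iterations. The only non-elementary tool in the proof is Brouwer's theorem, which supplies the fixed point. As an application, we find the exact range of constant step sizes in $(0,1]$ that guarantee convergence in the quadratic charging problem for plug-in electric vehicles.
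\end{abstract}

\section{Introduction}

In many large-scale systems, each agent feels the rest of the population only through an average. Mean Field (MF) game theory \cite{huang,lasry} uses this structure to replace the search for a Nash equilibrium by a fixed point problem for that average. In applications such as the charging of Plug-in Electric Vehicles (PEVs) \cite{ma}, a coordinator solves this problem iteratively: it broadcasts a signal, observes the average response, and corrects the signal.

Grammatico, Parise, Colombino and Lygeros \cite{gpcl} analyzed this scheme for agents with a common quadratic cost and heterogeneous compact convex constraints. Their main theorem \cite[Theorem 3]{gpcl} states that the mapping from signal to average response is Lipschitz continuous and has a fixed point, and it gives sufficient conditions for four regularity properties, in three different norms. Decentralized convergence follows \cite[Corollary 1]{gpcl}. The proof writes each response as the projection of an affine mapping. It then establishes the properties along three separate routes, using five lemmas, transfers each property to the average, and invokes four convergence theorems.

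Later work has addressed networks \cite{parise}, exponentially convergent charging control \cite{gramexp}, and more general costs with coupling constraints \cite{gram,paccagnan}. For linear mappings, regularity properties of this kind are characterized by matrix inequalities in \cite{belgioioso}. We are not aware of an earlier proof of the whole of \cite[Theorem 3]{gpcl} that is shorter than the original one.

In this paper, we average over the population first and distinguish cases last. The optimality conditions of the agents add up to one quadratic inequality for the increments of the aggregate response. Each regularity property is a quadratic inequality for the same increments. The difference of the two is a quadratic form, and the conditions of \cite{gpcl} can be read off its matrix. Comparing quadratic forms in this way is the classical S-procedure \cite{polik}, used for the analysis of algorithms in \cite{lessard,ryu}.

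Our contributions are as follows:
\begin{itemize}
\item We derive all four regularity statements of \cite[Theorems 2 and 3]{gpcl} from one identity, and the convergence statements of \cite[Corollary 1]{gpcl} from one estimate. No projection formula, Schur complement, monotone operator calculus or external convergence theorem is used.
\item We show that the shortcut loses nothing. Unless the responses are independent of the signal, the matrix inequality is also necessary, up to scaling, for the corresponding pseudocontractivity estimate to hold for all constraint sets.
\item For a symmetric price matrix that satisfies a semidefiniteness condition, we obtain an explicit step size rule from the same matrix, and we apply it to the two examples of \cite{gpcl}.
\end{itemize}

Section \ref{sec:example} shows the idea on a scalar example, and Section \ref{sec:problem} sets up the problem. Section \ref{sec:fixed} states the main results and compares the proofs. Section \ref{sec:applications} treats the applications, and Section \ref{sec:conclusion} concludes. The complete proof of the main results is in Appendix \ref{app:main}. Appendix \ref{app:further} proves the complementary results, on which Appendix \ref{app:main} does not depend.

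\subsection*{Notation}
For square matrices, $X \succ Y$ ($X \succcurlyeq Y$) means that $X-Y$ is symmetric and positive definite (semidefinite); symmetry is part of the notation, as in \cite{gpcl}. For $W \succcurlyeq 0$ we write $\|x\|_W^2 := x^\top W x$. For $W \succ 0$, $\mc{H}_W$ is $\R^n$ with the norm $\|\cdot\|_W$. The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\lambda_{\min}$ is the smallest eigenvalue. The vector $[x;y]$ stacks $x$ on $y$, $\diag(X,Y)$ is block diagonal, and $\otimes$ is the Kronecker product.

\section{Charging over two time slots as motivating example} \label{sec:example}

Suppose that one vehicle splits a unit of charge between two time slots as $u = \frac12[1+t;\,1-t]$, with $t \in [-1,1]$. Given a signal $z = \frac12[1+e;\,1-e]$ and constants $\delta, p > 0$, it minimizes
\[
\delta\|u-z\|^2 + 2p\, z^\top u = \tfrac{\delta}{2}(t-e)^2 + p\,(1+et).
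\]
Its response is
\begin{equation} \label{eq:sat}
t^\star(e) = \operatorname{sat}\big( (1-p/\delta)\, e \big),
\end{equation}
where $\operatorname{sat}$ clips its argument to $[-1,1]$. All difference quotients of $t^\star$ lie between $0$ and $1-p/\delta$. Equivalently, an increment $h$ of $e$ produces an increment $d$ of $t^\star$ with
\[
\delta\, d^2 \leq (\delta - p)\, d\, h .
\]
The constraint does not appear in this inequality, and for fixed $h$ its solutions $d$ form an interval. It therefore survives averaging over vehicles with different saturation levels. The same holds in any dimension, with an ellipsoid in place of the interval.

\section{Mean field control problem with convex constraints} \label{sec:problem}

\subsection{Game and information structure}

We work in the setting of \cite[Section III]{gpcl}. Agent $i \in \{1,\ldots,N\}$ chooses $x^i \in \mc{X}^i \subset \R^n$ and pays $J(x^i,\sigma)$, where $\sigma := \frac1N\sum_{j} a_j x^j$ and
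\begin{equation} \label{eq:cost}
J(x,\sigma) := \|x\|_Q^2 + \|x-\sigma\|_\Delta^2 + 2(C\sigma + c)^\top x .
\end{equation}

\begin{standing}[Problem data]
The sets $\mc{X}^i$ are nonempty, compact and convex. The weights satisfy $a_i \geq 0$ and $\sum_i a_i = N$. Moreover, $Q, \Delta \succcurlyeq 0$ and $Q+\Delta \succ 0$, while $C \in \R^{n\times n}$ and $c \in \R^n$ are arbitrary.
\hfill$\square$
\end{standing}

We use the abbreviations
\begin{equation} \label{eq:PB}
P := Q+\Delta, \quad B := \Delta - C, \quad \text{so that} \quad \tfrac12\nabla_x J(x,z) = Px - Bz + c .
\end{equation}
Since $P \succ 0$, each agent has a unique optimal response to a signal $z \in \R^n$. The responses and the \emph{aggregation mapping} are
\begin{equation} \label{eq:A}
x^{i\star}(z) := \arg\min_{x \in \mc{X}^i} J(x,z), \qquad \mc{A}(z) := \frac1N \sum_{i=1}^N a_i\, x^{i\star}(z).
\end{equation}
The coordinator broadcasts $z$ and observes only $\mc{A}(z)$.

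\subsection{Fixed points and approximate Nash equilibria}

\begin{definition}[MF $\varepsilon$-Nash equilibrium]
Strategies $\bar x^i \in \mc{X}^i$ with weighted average $\bar\sigma$ form a MF $\varepsilon$-Nash equilibrium if
$J(\bar x^i,\bar\sigma) \leq J\big(y, \bar\sigma + \frac{a_i}{N}(y - \bar x^i)\big) + \varepsilon$ for all $i$ and all $y \in \mc{X}^i$.
\hfill$\square$
\end{definition}

The coordinator looks for a fixed point of $\mc{A}$ because of the next result. With $\bar a$ and $R$ independent of $N$, it is \cite[Theorem 1 and Remark 3]{gpcl}. We include it for completeness, with the short argument of \cite[Proposition 2]{paccagnan}.

\begin{theorem}[Large populations] \label{th:nash}
Suppose that $a_i \leq \bar a$ and $\|x\| \leq R$ for all $i$ and all $x \in \mc{X}^i$. If $\bar z = \mc{A}(\bar z)$, then $\{x^{i\star}(\bar z)\}_{i=1}^N$ is a MF $\varepsilon_N$-Nash equilibrium with $\varepsilon_N := 4\bar a R^2(\|\Delta\| + \|B\|)/N$.
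\hfill$\square$
\end{theorem}

\section{Reaching a fixed point of the aggregation mapping} \label{sec:fixed}

\subsection{Regularity properties and fixed point iterations}

Three of the four regularity properties in \cite{gpcl} differ only in the value of a parameter.

\begin{definition}[Regularity]
Let $W \succ 0$ and $\rho \in \R$. A mapping $f:\R^n\to\R^n$ is $\rho$-pseudocontractive ($\rho$-PC) in $\mc{H}_W$ if, for all $v,w \in \R^n$, the increments $h := v-w$ and $d := f(v)-f(w)$ satisfy
\begin{equation} \label{eq:PC}
\|d\|_W^2 \leq \|h\|_W^2 + \rho\,\|h-d\|_W^2 .
\end{equation}
It is firmly nonexpansive (FNE) if this holds with $\rho=-1$, nonexpansive (NE) if it holds with $\rho = 0$, and strictly pseudocontractive (SPC) if it holds with some $\rho<1$. It is a contraction (CON) if it has a Lipschitz constant less than $1$ in $\mc{H}_W$.
\hfill$\square$
\end{definition}

Likewise, the three feedback laws in \cite{gpcl} are instances of
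\begin{equation} \label{eq:iteration}
z_{k+1} = (1-\alpha_k)\, z_k + \alpha_k\, \mc{A}(z_k).
\end{equation}
The Picard--Banach iteration has $\alpha_k = 1$. The Krasnoselskij iteration has $\alpha_k = \lambda \in (0,1)$. The Mann iteration has $\alpha_k \in (0,1)$, $\alpha_k \to 0$ and $\sum_k \alpha_k = \infty$.

\subsection{Main results: One matrix inequality, regularity and convergence}

For $W \succ 0$ and $\rho \in \R$, define the symmetric matrix
\begin{equation} \label{eq:M}
M(W,\rho) := \begin{bmatrix} 2P - (1-\rho)W & B + \rho W \\ (B+\rho W)^\top & (1+\rho) W \end{bmatrix}.
\end{equation}

\begin{theorem}[One matrix inequality] \label{th:certificate}
If $W \succ 0$ and $M(W,\rho) \succcurlyeq 0$, then $\mc{A}$ is $\rho$-PC in $\mc{H}_W$.
\hfill$\square$
\end{theorem}

The choice $(W,\rho) = (P,0)$ gives the matrix in \cite[Equation (21)]{gpcl}:
\begin{equation} \label{eq:M0}
M(P,0) = \begin{bmatrix} Q+\Delta & \Delta - C \\ (\Delta-C)^\top & Q+\Delta \end{bmatrix}.
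\end{equation}
If $B \succ 0$ or $B \prec 0$, we can instead make the off-diagonal block vanish, and obtain respectively
\begin{equation} \label{eq:M1}
M(B,-1) = 2\diag(Q+C,\ 0), \qquad M(-B,1) = 2\diag(P,\ C-\Delta).
\end{equation}
These three evaluations account for all the conditions and all the norms in the main theorem of \cite{gpcl}, which we now state.

\begin{theorem}[Regularity of the aggregation] \label{th:main}
The mapping $\mc{A}$ in \eqref{eq:A} is Lipschitz continuous and admits a fixed point. Moreover:
\begin{enumerate}
\item if $M(P,0) \succ 0$, then $\mc{A}$ is CON in $\mc{H}_{Q+\Delta}$;
\item if $M(P,0) \succcurlyeq 0$, then $\mc{A}$ is NE in $\mc{H}_{Q+\Delta}$;
\item if $\Delta \succ C \succcurlyeq -Q$, then $\mc{A}$ is FNE in $\mc{H}_{\Delta-C}$;
\item if $C \succ \Delta$, then $\mc{A}$ is SPC in $\mc{H}_{C-\Delta}$. \hfill$\square$
\end{enumerate}
\end{theorem}

The corresponding statement for an individual response $x^{i\star}$ \cite[Theorem 2]{gpcl} is the case $N=1$. The convergence result \cite[Corollary 1]{gpcl} reads as follows.

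\begin{corollary}[Decentralized convergence] \label{cor:convergence}
For every $z_0 \in \R^n$, the sequence in \eqref{eq:iteration} converges to a fixed point of $\mc{A}$ in each of these cases:
\begin{enumerate}
\item Picard--Banach iteration, with $M(P,0) \succ 0$ or $\Delta \succ C \succcurlyeq -Q$;
\item Krasnoselskij iteration, with $M(P,0) \succcurlyeq 0$;
\item Mann iteration, with $M(P,0) \succcurlyeq 0$ or $C \succ \Delta$. \hfill$\square$
\end{enumerate}
\end{corollary}

The next result shows that a longer argument could not improve on Theorem \ref{th:certificate} without using information about the constraints. It excludes only $C = \Delta$, in which case $\mc{A}$ is constant.

\begin{proposition}[Exactness] \label{prop:exact}
Fix a cost \eqref{eq:cost} with $C \neq \Delta$, a matrix $W \succ 0$ and $\rho<1$. The mapping $\mc{A}$ is $\rho$-PC in $\mc{H}_W$ for every choice of $N$, weights and constraint sets if and only if $M(tW,\rho) \succcurlyeq 0$ for some $t>0$.
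\hfill$\square$
\end{proposition}

\begin{remark} \label{rem:brouwer}
As in \cite{gpcl}, the fixed point in Theorem \ref{th:main} comes from topology. We use Brouwer's theorem \cite{smart}: every continuous mapping of a nonempty compact convex subset of $\R^n$ into itself has a fixed point. No weaker tool can serve for arbitrary $C$, since the existence statement in Theorem \ref{th:main} implies Brouwer's theorem in a few lines (Appendix \ref{app:further}).
\hfill$\square$
\end{remark}

\subsection{Discussion on earlier proofs}

Table \ref{tab:comparison} compares the two proofs step by step.

\begin{table}[ht]
\caption{Tools used to prove Theorem \ref{th:main} and Corollary \ref{cor:convergence}.}
\label{tab:comparison}
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Step & Proof in \cite{gpcl}, with its lemma numbers & Appendix \ref{app:main} \\
\midrule
Optimal response & projection formula (Lemma 4), regularity of projections & first-order optimality \\
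Averaging & one closure property for each class & once, by convexity \\
CON, NE & affine mappings (Lemma 3), Schur complement, composition & evaluate $M(P,0)$ \\
FNE & characterization of FNE (Lemma 5), change of norm & evaluate $M(B,-1)$ \\
SPC & strong monotonicity and Lipschitz continuity (Lemmas 1, 2) & evaluate $M(-B,1)$ \\
Existence & topological fixed point theorem & the same \\
Convergence & four cited theorems & one estimate, proved \\
\bottomrule
\end{tabular}
\end{table}

Several ingredients of our proof are known. Its starting point, inequality \eqref{eq:key} below, is the cocoercivity of the response of a strongly convex agent. For a single agent, it appears within the proof of \cite[Theorem 2]{gpcl}, where it is derived from the projection formula and used for the FNE and SPC cases only. Cocoercivity also underlies the analysis of a different control law in \cite{gram}. The passage from a quadratic constraint to a matrix inequality follows \cite{lessard}, and the two-point argument for Proposition \ref{prop:exact} is in the spirit of \cite{ryu}. The descent estimate in Lemma \ref{lem:descent} is the classical one for strict pseudocontractions \cite{browder,marino}, with negative $\rho$ allowed so that it includes the Picard--Banach iteration.

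What we add is the matrix \eqref{eq:M} with the evaluations \eqref{eq:M0} and \eqref{eq:M1}. They replace the three regularity arguments of \cite{gpcl} by three substitutions, and they explain why the norms $\|\cdot\|_{\Delta-C}$ and $\|\cdot\|_{C-\Delta}$ arise.

\section{Mean field control applications} \label{sec:applications}

\subsection{Step sizes for symmetric price matrices}

In both applications of \cite{gpcl}, $C$ is symmetric and $Q+C \succcurlyeq 0$. A fourth substitution, $W = P + \rho\,(Q+C)$, handles this case even when $\Delta - C$ is singular or indefinite.

\begin{corollary}[Symmetric price matrix] \label{cor:symmetric}
Let $C$ be symmetric with $Q + C \succcurlyeq 0$. Let $\alpha_k \in (0,1]$ with $\sum_k \alpha_k = \infty$, and suppose that $\beta := \limsup_k \alpha_k$ satisfies
\begin{equation} \label{eq:step}
\beta\,(Q+C) \prec 2\,(Q+\Delta).
\end{equation}
Then \eqref{eq:iteration} converges to a fixed point of $\mc{A}$ for every $z_0 \in \R^n$.
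\hfill$\square$
\end{corollary}

The threshold itself is known in optimization. For $N=1$, \eqref{eq:iteration} is a relaxed projected gradient method in $\mc{H}_P$, and \eqref{eq:step} corresponds to the condition of Salzo \cite[Section 1.1]{salzo} for relaxation parameters bounded away from zero. Our choice of $W$ is a discrete-time analogue of the Lyapunov function for projected gradient flows; see \cite{bolte}.

\subsection{Constrained linear quadratic control}

The tracking problem in \cite[Section V-A]{gpcl}, written in the stacked state and input variables, has $Q = \diag(0,\tilde R)$, $\Delta = \diag(\tilde Q,0)$ and $C = (1-\gamma)\Delta$, where $\tilde Q, \tilde R \succ 0$ and $\gamma \in \R$. Thus $Q+C = \diag\big((1-\gamma)\tilde Q,\tilde R\big)$, and Corollary \ref{cor:symmetric} applies if $\gamma \leq 1$ and $\beta(1-\gamma)<2$. In particular, the Mann iteration converges for every $\gamma \leq 1$, and the Picard--Banach iteration converges for $-1<\gamma\leq 1$. The ranges in \cite[Corollary 2]{gpcl} are $|\gamma| \leq 1$ and $|\gamma|<1$, respectively.

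\subsection{Charging control of plug-in electric vehicles}

The charging problem in \cite[Section V-C]{gpcl} has $Q = 0$, $\Delta = \delta I$ and $C = pI$, with $\delta>0$ and price slope $p>0$. Each set $\mc{X}^i$ prescribes the total charge and bounds the charging rates. By Corollary \ref{cor:symmetric}, the Mann iteration always converges, and a constant step $\alpha_k = \lambda \in (0,1]$ gives convergence if
\[
\lambda\, p < 2\delta .
\]
This contains the three cases of \cite[Corollary 3]{gpcl}.

The bound is sharp. Suppose that $\lambda p \geq 2\delta$, and start the example of Section \ref{sec:example} at $e = \lambda/(2-\lambda)$. Then $(p/\delta - 1)e \geq 1$, so \eqref{eq:sat} gives $t^\star(e) = -1$, and the next iterate is $(1-\lambda)e - \lambda = -e$. Since $t^\star$ is odd, the iteration alternates between $e$ and $-e$.

\section{Conclusion and Outlook} \label{sec:conclusion}

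\subsection*{Conclusion}
For agents with the common cost \eqref{eq:cost} and compact convex constraints, the four regularity conditions of \cite{gpcl} are instances of $M(W,\rho) \succcurlyeq 0$. The three convergence statements are instances of the step size rule $\limsup_k \alpha_k < 1-\rho$ with $\sum_k \alpha_k = \infty$.

\subsection*{Outlook}
The averaging step relies on $P$ and $B$ being the same for all agents. With agent-dependent matrices there would be one quadratic constraint for each type of agent, and we have not examined whether the resulting matrix test remains exact. Coupling constraints and convergence rates are also outside the scope of this paper.

\appendix

\subsection{Main proofs} \label{app:main}

\subsection*{Proof of Theorem \ref{th:nash}}
Let $\bar x^i := x^{i\star}(\bar z)$, $y \in \mc{X}^i$ and $\sigma := \bar z + \frac{a_i}{N}(y-\bar x^i)$, so that $\|\sigma - \bar z\| \leq 2\bar a R/N$. Both $\bar z$ and $\sigma$ are convex combinations of feasible strategies, so they lie in the ball $\|z\| \leq R$. On this ball, $\nabla_z J(y,z) = 2\Delta z - 2B^\top y$ has norm at most $2R(\|\Delta\|+\|B\|)$. Hence $J(\bar x^i,\bar z) \leq J(y,\bar z) \leq J(y,\sigma) + \varepsilon_N$.
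\hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{th:certificate}}
Fix $v,w \in \R^n$. Let $h := v-w$, $d^i := x^{i\star}(v) - x^{i\star}(w)$ and $d := \mc{A}(v)-\mc{A}(w) = \frac1N\sum_i a_i d^i$. Since $\mc{X}^i$ is convex, moving from either minimizer toward the other is feasible and cannot lower the respective cost. By \eqref{eq:PB},
\[
\big(P x^{i\star}(v) - Bv + c\big)^\top d^i \;\leq\; 0 \;\leq\; \big(P x^{i\star}(w) - Bw + c\big)^\top d^i .
\]
Subtracting gives $\|d^i\|_P^2 \leq (d^i)^\top B h$. We average with the weights $a_i/N$ and use the convexity of $\|\cdot\|_P^2$ to obtain
\begin{equation} \label{eq:key}
\|d\|_P^2 \leq d^\top B h .
\end{equation}
For any $W \succ 0$ and $\rho \in \R$, expanding the quadratic form of \eqref{eq:M} at $\xi := [d;-h]$ gives
\begin{equation} \label{eq:identity}
\|h\|_W^2 + \rho\,\|h-d\|_W^2 - \|d\|_W^2 \;=\; \xi^\top M(W,\rho)\,\xi \;+\; 2\big(d^\top Bh - \|d\|_P^2\big).
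\end{equation}
Indeed, both sides equal $(1+\rho)\|h\|_W^2 - 2\rho\, d^\top W h - (1-\rho)\|d\|_W^2$. If $M(W,\rho) \succcurlyeq 0$, then the right-hand side is nonnegative by \eqref{eq:key}, which proves \eqref{eq:PC}.
\hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{th:main}}
Inequality \eqref{eq:key}, which holds for every $C$, gives $\lambda_{\min}(P)\|d\| \leq \|B\|\,\|h\|$. Thus $\mc{A}$ is Lipschitz continuous. It takes values in the compact convex set $\frac1N\sum_i a_i\mc{X}^i$, so it has a fixed point by Brouwer's theorem.

1) If $M(P,0) \succcurlyeq \epsilon I$ with $\epsilon>0$, then \eqref{eq:key} and \eqref{eq:identity} give
$\|d\|_P^2 \leq \|h\|_P^2 - \epsilon\|h\|^2 \leq (1-\epsilon/\|P\|)\,\|h\|_P^2$.

2) This is Theorem \ref{th:certificate} with $(W,\rho) = (P,0)$.

3) Here $B \succ 0$, and $M(B,-1) \succcurlyeq 0$ by \eqref{eq:M1}. Theorem \ref{th:certificate} applies.

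4) Here $-B \succ 0$, and $M(-B,1) \succ 0$ by \eqref{eq:M1}. By continuity, $M(-B,\rho) \succ 0$ for some $\rho<1$. Theorem \ref{th:certificate} applies.
\hfill$\blacksquare$

\subsection*{Proof of Corollary \ref{cor:convergence}}

\begin{lemma}[Descent] \label{lem:descent}
Let $\mc{A}$ be $\rho$-PC in $\mc{H}_W$. If $\alpha_k > 0$, $\sum_k\alpha_k = \infty$ and $\limsup_k \alpha_k < 1-\rho$, then \eqref{eq:iteration} converges to a fixed point of $\mc{A}$ for every $z_0 \in \R^n$.
\hfill$\square$
\end{lemma}

\begin{IEEEproof}
Let $\bar z$ be any fixed point of $\mc{A}$; one exists by Theorem \ref{th:main}. Set $h_k := z_k - \bar z$ and $r_k := z_k - \mc{A}(z_k)$. For the pair $(z_k,\bar z)$ we have $d = h_k - r_k$, so \eqref{eq:PC} reads $2h_k^\top W r_k \geq (1-\rho)\|r_k\|_W^2$. Since $h_{k+1} = h_k - \alpha_k r_k$,
\begin{equation} \label{eq:descent}
\|h_{k+1}\|_W^2 \leq \|h_k\|_W^2 - \alpha_k\,(1-\rho-\alpha_k)\,\|r_k\|_W^2 .
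\end{equation}
For large $k$, the factor $1-\rho-\alpha_k$ exceeds a positive constant. Hence $(z_k)$ is bounded and $\sum_k \alpha_k\|r_k\|_W^2 < \infty$. As $\sum_k\alpha_k = \infty$, there is a subsequence along which $r_k \to 0$ and $z_k$ tends to a limit $z^\ast$. By continuity, $\mc{A}(z^\ast) = z^\ast$. Now \eqref{eq:descent} with $\bar z = z^\ast$ shows that $\|z_k - z^\ast\|_W$ is eventually nonincreasing, so the whole sequence tends to $z^\ast$.
\end{IEEEproof}

By Lemma \ref{lem:descent}, the Mann iteration converges if $\mc{A}$ is $\rho$-PC with $\rho<1$, the Krasnoselskij iteration if $\rho \leq 0$, and the Picard--Banach iteration if $\rho<0$. Parts 2)--4) of Theorem \ref{th:main} therefore settle every case except the Picard--Banach iteration with $M(P,0) \succ 0$. In that case, $M(P,\rho) \succ 0$ for some $\rho<0$ by continuity, and Theorem \ref{th:certificate} applies.
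\hfill$\blacksquare$

\subsection{Proofs of the complementary results} \label{app:further}

\subsection*{Proof of Proposition \ref{prop:exact}}
Sufficiency follows from Theorem \ref{th:certificate}, because \eqref{eq:PC} is unchanged when $W$ is scaled.

For necessity we use the S-lemma \cite{polik}: if $q$ and $g$ are quadratic forms on a finite-dimensional real space, $g$ is positive somewhere, and $q \geq 0$ wherever $g \geq 0$, then $q - \tau g \geq 0$ everywhere for some $\tau \geq 0$. Let $q(h,d)$ be the left-hand side of \eqref{eq:identity}, and let $g(h,d) := 2(d^\top Bh - \|d\|_P^2)$. Since $B \neq 0$, we can choose $h$ with $Bh \neq 0$, and then $g(h,\frac12P^{-1}Bh) > 0$.

Take any $(h,d)$ with $g(h,d) \geq 0$. Let $N=1$, and let $\mc{X}^1$ be the segment from $x_0 := -P^{-1}c$ to $x_0+d$. The gradient in \eqref{eq:PB} vanishes at $(x_0,0)$, so $\mc{A}(0) = x_0$. Moreover, $\nabla_x J(x_0+d,h)^\top d = -g(h,d) \leq 0$, so $\mc{A}(h) = x_0+d$ by convexity. The hypothesis thus gives $q(h,d) \geq 0$, and the S-lemma provides $\tau$. We have $\tau>0$, because $q(0,d)<0$ for $d \neq 0$. Finally, \eqref{eq:identity} is an identity in $(h,d)$, and it gives $\xi^\top M(W/\tau,\rho)\,\xi = q/\tau - g \geq 0$ for all $\xi$.
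\hfill$\blacksquare$

\subsection*{Proof of the claim in Remark \ref{rem:brouwer}}
The construction is modelled on the imitation games of McLennan and Tourky \cite{mclennan}. Let $\mc{K} \subset \R^m$ be nonempty, compact and convex, and let $f:\mc{K}\to\mc{K}$ be continuous. Take $n = 2m+1$, $N=1$, $Q=0$ and $\Delta = I$. Define $C$ and $c$ by $C[u;y;t] + c = [-2y;0;1]$, and let
\[
\mc{X}^1 := \operatorname{conv}\big\{ [u;\,f(u);\,\|u\|^2] \;:\; u \in \mc{K} \big\},
\]
which is compact and convex. Let $\bar z = [\bar u;\bar y;\bar t\,] \in \mc{X}^1$ be a fixed point of $\mc{A}$, and note that $\bar y \in \mc{K}$. By first-order optimality, $\bar z$ minimizes the linear function $x \mapsto (C\bar z + c)^\top x$ over $\mc{X}^1$. At the generator indexed by $u$, this function equals $\|u-\bar y\|^2 - \|\bar y\|^2$. Its only minimizer over $\mc{X}^1$ is therefore $[\bar y; f(\bar y); \|\bar y\|^2]$. Comparing second components gives $\bar y = f(\bar y)$.
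\hfill$\blacksquare$

\subsection*{Proof of Corollary \ref{cor:symmetric}}
Let $K := Q+C = P-B$. By \eqref{eq:step}, there is $\rho \in (-1,1-\beta)$ with $(1-\rho)K \preccurlyeq 2P$. The matrix $W := P+\rho K$ is positive definite, since $W \succcurlyeq P$ if $\rho \geq 0$ and $W \succcurlyeq \frac{1+\rho}{1-\rho}P$ if $\rho<0$. With $s := [1-\rho;\,-1-\rho] \in \R^2$, a comparison of blocks gives
\[
2M(W,\rho) = (1+\rho)\begin{bmatrix} 1 & 1 \\ 1 & 1\end{bmatrix} \otimes \big(2P - (1-\rho)K\big) + s s^\top \otimes K \;\succcurlyeq\; 0 .
\]
Since $\beta<1-\rho$, the claim follows from Theorem \ref{th:certificate} and Lemma \ref{lem:descent}.
\hfill$\blacksquare$

\end{document}
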